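# Normality of the Pontryagin maximum principle under frequency constraints: a sharp half-spectrum threshold for analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many frequencies may be removed from the controls of a discrete time system before every trajectory of a state-transfer problem becomes an abnormal extremal. The systems are real analytic on $\mathbb R^n$, have invertible state Jacobian, and are accessible from every state; only the end points and the spectrum of the control are constrained. If at most $(T-n)/2$ of the $T$ frequencies are forbidden in each input, this collapse occurs exactly when the constraints disconnect a scalar linear factor of the system from the controls. In every dimension the bound is exact for infinitely many horizons, and it is half the corresponding bound for linear systems. For systems with an equilibrium we also treat narrow passbands. Any $n$ frequencies per input prevent the collapse if no eigenvalue of the linearization is a $T$-th root of unity. At resonance, the passbands that are safe for all such systems are characterized asymptotically by their additive structure, which yields thresholds of one third of the spectrum for prime horizons and of one octave for band-pass controls.

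## 1. Introduction

A designer who removes frequencies from a control signal, to protect a flexible structure or to respect a slow actuator, expects to pay in cost. The price can be higher. The reachable set may lose its interior although the plant is accessible, the horizon is long, and many degrees of freedom remain. Every trajectory then satisfies the first order necessary conditions with zero cost multiplier, and these conditions no longer distinguish optimal controls from any others.

Paruchuri and Chatterjee [PC17] established a Pontryagin maximum principle for nonlinear systems in which the discrete Fourier transform of each input has prescribed support. It was extended to matrix Lie groups in [KPPCB18] and to nonsmooth data in [KPCB19]. For linear quadratic state transfer, [PC17, §4.2] gives a dimension count that forces abnormality and a rank condition that excludes it. We know of no corresponding result for nonlinear systems.

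This article asks *how many frequencies may be forbidden, in arbitrary positions, before the maximum principle becomes vacuous.* Consider an analytic system with $n$ states and invertible state Jacobian, accessible from every state, over a horizon $T$. We prove the following.

- **(I)** If at most $(T-n)/2$ frequencies are forbidden per input, the only obstruction is a scalar linear factor resonating at a forbidden frequency. This bound cannot be improved in any dimension. For linear systems the bound is $T-n$.
- **(II)** If there is an equilibrium whose linearization has no eigenvalue that is a $T$-th root of unity, then any $T-n$ frequencies may be forbidden.
- **(III)** At a resonant equilibrium, a passband with sufficiently many frequencies can fail only if it has few solutions of an equation $z_1\cdots z_d=\zeta$, where $\zeta$ is a resonant eigenvalue. Conversely, every such shortage is detected by a polynomial system.

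Statement (I) is our main result.

Accessibility without frequency constraints is well understood [JS90, SPBK19], as are second order conditions at a given abnormal control [BJ12]. Frequency constraints can be absorbed into additional states [PC17, Appendix C], but this adds one state per constraint while the horizon stays fixed, so these criteria do not give (I)–(III). Steering by sinusoids [MS93, Liu97] uses resonances to generate Lie brackets, with frequencies that the designer is free to choose. Here they are imposed. For linear systems, (I) and (II) are close to the Hautus test [Hau69] and to the theory of sufficiently rich inputs [BS86, WRMD05]; see [BS26] for a recent periodic version. Lemma A.2 below is a nonlinear form of the shift arguments of that theory. The proof of (III) uses the steady-state equation of [IB90] at generic frequencies, in the spirit of [AP06].

The problem is set up in §2, the main result is in §3, and §4 treats narrow passbands. Appendix A contains three lemmas, and Appendices B–D contain the proofs.

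### Notation

We write $\mu_T$ for the $T$-th roots of unity, $e_k$ for the standard basis vectors, and $S$ for the shift $(Su)_t=u_{t+1}$. Covectors are rows, and $A^T$ always denotes a power. An analytic map on a connected open set attains its maximal rank, called its *generic rank*, on an open set of full measure.

## 2. Problem Setup

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m, \tag{2.1}$$
and let $E_\tau(x,v)$ be the state reached from $x$ after $\tau$ steps under the control sequence $v$. We assume throughout:

- **(A1)** $f$ is real analytic and $\partial_xf$ is invertible everywhere.
- **(A2)** For every $x$ there is $\tau$ such that the image of $E_\tau(x,\cdot)$ has non-empty interior.

A **passband** is a tuple $W=(W_1,\dots,W_m)$ of subsets of $\mu_T$, each closed under conjugation. Its **width** is $\min_k|W_k|$. Let $\mathcal U_k$ be the space of real linear combinations
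$$u^{(k)}_t=\sum_{z\in W_k}c_{k,z}z^t,\qquad c_{k,\bar z}=\overline{c_{k,z}},$$
so that $\dim\mathcal U_k=|W_k|$. The admissible controls form the space $\mathcal U=\prod_k\mathcal U_k$. We regard them as $T$-periodic sequences. Let $\mathcal U^\perp=\prod_k\mathcal U_k^\perp$ be the space of $T$-periodic row sequences $\psi$ with $\sum_{t<T}\psi_tw_t=0$ for all $w\in\mathcal U$. Both spaces are invariant under $S$.

For continuously differentiable stage costs $c_t$, the state-transfer problem is
$$\operatorname*{minimize}_{u\in\mathcal U}\ \sum_{t=0}^{T-1}c_t(x_t,u_t)\quad\text{subject to (2.1)},\quad x_0=\bar x,\quad x_T=\hat x. \tag{2.2}$$

Along the trajectory from $x$ under $v$, put $A_t=\partial_xf(x_t,v_t)$, $B_t=\partial_uf(x_t,v_t)$, and
$$G_t(x,v)=A_0^{-1}\cdots A_t^{-1}B_t .$$
Then $\partial_vE_\tau=A_{\tau-1}\cdots A_0\,[G_0,\dots,G_{\tau-1}]$. By Sard's theorem, (A2) says that for each $x$ the matrix $[G_0,\dots,G_{\tau-1}]$ has rank $n$ for some $\tau$ and $v$. We call $(pG_t)_{t\ge0}$ the **switching sequence** of the covector $p$.

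Delete redundant frequency constraints and set the cost multiplier to zero in the maximum principle of [PC17, §3]. Its conditions then say that some $p\ne0$ satisfies
$$\sum_{t=0}^{T-1}p\,G_t(x,u)\,w_t=0\qquad\text{for all }w\in\mathcal U. \tag{2.3}$$
A pair $(x,u)\in\mathbb R^n\times\mathcal U$ is **abnormal** if such a $p$ exists, and **normal** otherwise. Thus $(x,u)$ is normal exactly when $E_T(x,\cdot)|_{\mathcal U}$ is a submersion at $u$. We call $W$ **degenerate** if every pair is abnormal.

Analyticity and the theorems of Sard and Fubini give a dichotomy.

- If $W$ is degenerate, then for every $\bar x$ the feasible targets $\hat x$ form a null set. Every feasible trajectory is an abnormal extremal, whatever the cost.
- Otherwise almost every pair is normal. For almost every $\bar x$ the feasible targets have non-empty interior, and for almost every target all solutions of (2.2) are normal.

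One cause of degeneracy is evident. A **linear factor** of (2.1) is an analytic function $h:\mathbb R^n\to\mathbb C$ satisfying
$$h(f(x,u))=\zeta h(x)+\ell u+\text{const} \tag{2.4}$$
for some $\zeta\in\mathbb C$ and some non-zero complex row vector $\ell$. The passband **blocks** this factor if $\zeta\in\mu_T$ and $\ell_k=0$ for every $k$ with $\zeta\in W_k$. In that case $h(x_T)$ does not depend on $u\in\mathcal U$. Since $dh(x_T)B_{T-1}=\ell\neq0$, the passband is degenerate.

## 3. Main Result

**Theorem 3.1 (Half-spectrum threshold).**

1. *Assume (A1) and (A2). A passband of width at least $(T+n)/2$ is degenerate if and only if it blocks a linear factor.*
2. *For every $n\ge1$ there is a polynomial single-input system satisfying (A1) and (A2) which, for infinitely many $T$, has a degenerate passband of width $\lceil (T+n)/2\rceil-1$ that blocks no linear factor.*

The proof is in Appendix B. We first comment on the statement and record two special cases.

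**Remark 3.2.** The fraction one half comes from the second variation. In a degenerate problem, the abnormal switching sequence has its spectrum in the stop band. Either it is independent of the control, which produces a linear factor, or its derivative with respect to some input is essentially injective. In the second case a passband must fit inside a stop band, up to fewer than $n$ dimensions.

**Remark 3.3.** For $n=3$ the extremal system is
$$x_{t+1}=x_t+(u_t,u_t^2,u_t^3). \tag{3.1}$$
Let $T$ be even, and allow the zero frequency and all odd harmonics. The oscillating part of the control changes sign after half a period, so its third moment vanishes. This confines $x_T$ to a surface, although more than half of the frequencies are available.

**Remark 3.4.** Non-degeneracy concerns accessibility from almost every initial state. We make no claim about a prescribed initial state, about controllability, or about active magnitude or state constraints.

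**Corollary 3.5.** *Assume (A1), (A2) and $f(0,0)=0$. Suppose that each $W_k$ contains those eigenvalues of $\partial_xf(0,0)$ that lie in $\mu_T$. If at most $(T-n)/2$ frequencies are forbidden in each input, then $W$ is not degenerate.*

The linearization need not be controllable here.

**Corollary 3.6.** *For a linear system satisfying (A1) and (A2), a passband of width at least $n$ is degenerate if and only if it blocks a linear factor.*

For $m=1$, every passband of width less than $n$ is degenerate because $\dim\mathcal U<n$. Nonlinearity therefore halves the number of frequencies that can safely be forbidden, from $T-n$ to $(T-n)/2$.

## 4. Narrow passbands

In this section we also assume

- **(A3)** $f(0,0)=0$.

Put $A=\partial_xf(0,0)$, and let $\Gamma$ be the set of eigenvalues of $A$ that are roots of unity.

### 4.1. Horizons without resonance

**Theorem 4.1.** *Assume (A1)–(A3) and $\Gamma\cap\mu_T=\emptyset$. Then no passband of width at least $n$ is degenerate.*

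For a single input without resonance, the dimension count of [PC17, §4.2] is thus exact for nonlinear systems too: $W$ is degenerate if and only if $|W_1|<n$.

### 4.2. Resonant horizons

For $\zeta\in\mu_T$ and a word $\mathbf k=(k_1,\dots,k_d)$ of input indices, define the **resonance set**
$$R(\zeta,\mathbf k)=\{z\in W_{k_1}\times\dots\times W_{k_d}: z_1\cdots z_d=\zeta\}.$$
It is **$D$-thin** if some non-zero polynomial in $z_1,\dots,z_{d-1}$, of degree at most $D$ in each variable, vanishes on it. For $d=1$ this means that $\zeta\notin W_{k_1}$.

**Theorem 4.2.**

1. *Assume (A1)–(A3). There is $D$, depending only on $f$, with the following property. For every $T$, each degenerate passband of width greater than $D$ has a $D$-thin resonance set $R(\zeta,\mathbf k)$ with $\zeta\in\Gamma\cap\mu_T$ and $d\le D$.*
2. *For every root of unity $\zeta$, word $\mathbf k$ and integer $D\ge0$, there is a polynomial system satisfying (A1)–(A3), with $\Gamma\subset\{\zeta,\bar\zeta\}$, that has the following property. If $T>D$, $\zeta\in\mu_T$, and $R(\zeta,\mathbf k)$ is $D$-thin, then $W$ is degenerate.*

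**Remark 4.3.** Consider a sequence of horizons and passbands whose widths tend to infinity. By Theorem 4.2, it is eventually non-degenerate for every $m$-input system satisfying (A1)–(A3) exactly when, for each $\zeta$, $\mathbf k$ and $D$, only finitely many terms have $\zeta\in\mu_T$ and $R(\zeta,\mathbf k)$ $D$-thin. We do not obtain an explicit value for the constant $D$ in part 1.

### 4.3. Prime horizons and band-pass controls

**Corollary 4.4 (One third).** *Assume (A1)–(A3). There is $N$, depending only on $f$, such that for prime $T$ no passband with*
$$1\in W_1=\dots=W_m,\qquad |W_1|\ge T/3+N$$
*is degenerate. For every $T$, the system (3.1) has a degenerate passband that contains $1$ and has at least $T/3$ elements.*

**Corollary 4.5 (One octave).** *Let $0\le\vartheta_1<\vartheta_2\le2\pi/3$, and let*
$$W_1=\dots=W_m=\{1\}\cup\{e^{i\vartheta}\in\mu_T:\vartheta_1<|\vartheta|<\vartheta_2\}.$$
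*If $\vartheta_2>2\vartheta_1$, then for every system satisfying (A1)–(A3) with $\Gamma\subset\{1\}$, this passband is non-degenerate for all large $T$. If $\vartheta_2\le2\vartheta_1$, it is degenerate for (3.1) at every horizon.*

## Appendix A. Facts about shifts

We use a consequence of the Vandermonde determinant.

**(V)** If $W$ has width at least $n$, the values of $u\in\mathcal U$ at $n$ consecutive times can be prescribed arbitrarily. Hence an element of $\mathcal U^\perp$ supported on $n$ consecutive residues modulo $T$ is zero.

Let $Y=\mathbb R^n\times\mathcal U$. The map $\Sigma(x,u)=(f(x,u_0),Su)$ is a local diffeomorphism of $Y$, and
$$G_{t+1}(y)=A_0(y)^{-1}G_t(\Sigma y). \tag{A.1}$$

Condition (2.3) involves only one period. Our first lemma extends it to all times.

**Lemma A.1.** *Let $W$ be degenerate, of width at least $n$.*

1. *For almost every $y\in Y$, each $p$ satisfying (2.3) has its entire switching sequence in $\mathcal U^\perp$.*
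2. *For every $y\in Y$, some $p\neq0$ has its switching sequence in $\mathcal U^\perp$.*

*Proof.* For $i\ge0$ and $0\le j\le n$, let $\mathcal N_{i,j}(y)$ be the space of those $p$ whose switching sequence agrees with an element of $\mathcal U^\perp$ on the window $i+j\le t<i+T$. Thus $\mathcal N_{0,0}$ is the solution space of (2.3).

Each $\mathcal N_{i,j}(y)$ is the left kernel of a matrix analytic in $y$, so it has a generic dimension. By (A.1),
$$\mathcal N_{i+1,j}(y)A_0^{-1}=\mathcal N_{i,j}(\Sigma y),$$
so this dimension is a number $\nu_j$ independent of $i$. Comparing windows gives
$$\mathcal N_{i,j}\subset\mathcal N_{i,j+1}\supset\mathcal N_{i+1,j}.$$
Therefore $1\le\nu_0\le\dots\le\nu_n\le n$, and $\nu_j=\nu_{j+1}$ for some $j\le n-1$. For almost every $y$ it follows that $\mathcal N_{i,j}(y)=\mathcal N_{i+1,j}(y)$ for all $i$.

Fix such a $y$ and let $p\in\mathcal N_{0,0}(y)\subset\mathcal N_{0,j}(y)$. Choose $\psi^i\in\mathcal U^\perp$ agreeing with the switching sequence of $p$ on $[i+j,i+T)$, with $\psi^0$ agreeing on all of $[0,T)$. The difference $\psi^{i+1}-\psi^i$ vanishes on $[i+j+1,i+T)$. It is thus supported on $j+1\le n$ consecutive residues, and is zero by (V). Since $j<T$, the windows cover all times, which proves part 1.

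Part 2 follows by approximating $y$ and taking a limit of unit covectors. ∎

For the next lemma, let $F:\mathbb R^{n'}\times\mathbb R^m\to\mathbb R^{n'}$ be analytic, and let $M$ be a connected open subset of a Euclidean space. A **stationary family** consists of analytic maps $\xi_t:M\to\mathbb R^{n'}$ and $u_t:M\to\mathbb R^m$, $t\ge0$, such that
$$\xi_{t+1}=F(\xi_t,u_t),\qquad(\xi_t,u_t)\circ\sigma=(\xi_{t+1},u_{t+1}).$$
Here $\sigma$ is an analytic local diffeomorphism from some non-empty open subset of $M$ into $M$.

By the identity theorem, the generic ranks of $\xi_t$ and of $(\xi_t,u_t)$ do not depend on $t$. Likewise, an analytic function of $(\xi_t,u_t)$ that vanishes on $M$ for one $t$ does so for all $t$. Let $r_j$ be the generic rank of $(\xi_0,u_0,\dots,u_{j-1})$.

**Lemma A.2.** *Suppose that a stationary family satisfies $r_n>r_0+n(m-1)$.*

1. *There is a set $\Lambda\supset\xi_0(M)$ with $F(\Lambda\times\mathbb R^m)\subset\Lambda$, such that every analytic function $\gamma$ on $\mathbb R^{n'}\times\mathbb R^m$ with $\gamma(\xi_0,u_0)\equiv0$ vanishes on $\Lambda\times\mathbb R^m$.*
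2. *If $\sigma$ is defined on all of $M$, then every end-point map of $F$ from a point of $\xi_0(M)$ has rank at most $r_0$ in the controls.*

*Proof.* The components of $d\xi_t$ lie in the span of those of $d\xi_0,du_0,\dots,du_{t-1}$. Generically, adjoining $du_t$ to $d\xi_t$ adds $r_1-r_0$ dimensions. Hence $r_{t+1}-r_t\le r_1-r_0\le m$, and the hypothesis forces $r_1=r_0+m$. So $\xi_0$ maps a small neighbourhood of a generic $\theta\in M$ onto an $r_0$-dimensional manifold $X$, and on that neighbourhood
$$(\xi_0,u_0)\ \text{ is a submersion into }X\times\mathbb R^m. \tag{A.2}$$

*Part 1.* Let $\Lambda$ be the common zero set of the analytic functions on $\mathbb R^{n'}$ that vanish on $\xi_0(M)$. Suppose that $\gamma(\xi_0,u_0)\equiv0$. For generic $\theta$, (A.2) shows that $\gamma(\xi_0(\theta),\cdot)$ vanishes on an open set, hence identically. By continuity this holds for all $\theta$, so $\gamma$ vanishes on $\Lambda\times\mathbb R^m$.

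If $g$ vanishes on $\xi_0(M)$, then $g(F(\xi_0,u_0))=g(\xi_1)\equiv0$. Applying what we have just proved to $g\circ F$ gives the invariance of $\Lambda$.

*Part 2.* Let $\Theta_\tau(\theta,v_0,\dots,v_{\tau-1})$ be the state reached from $\xi_0(\theta)$ in $\tau$ steps. Choose a local analytic section $\iota$ of the submersion (A.2). On a non-empty open set,
$$\Theta_{\tau+1}(\theta,v_0,\dots,v_\tau)=\Theta_\tau\bigl(\sigma(\iota(\xi_0(\theta),v_0)),v_1,\dots,v_\tau\bigr).$$
The generic rank of $\Theta_\tau$ is therefore non-increasing in $\tau$, and it equals $r_0$ for $\tau=0$. ∎

**Lemma A.3.** *Suppose that some $x^*$, $p^*\ne0$ and $\psi^*\in\mathcal U^\perp$ satisfy $p^*G_t(x^*,v)=\psi^*_t$ for all $t$ and all control sequences $v$. Then $W$ blocks a linear factor.*

*Proof.* For $\psi\in\mathcal U^\perp\otimes\mathbb C$, let $X_\psi$ be the set of those $x$ for which some complex covector $p$ satisfies $pG_t(x,v)=\psi_t$ for all $t$ and $v$.

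By (A2), on a ball around any given point, $n$ of these equations determine $p=\omega_\psi(x)$ uniquely and analytically. On that ball the remaining equations are analytic in $x$. Hence the interior of $X_\psi$ is closed, so it is empty or equal to $\mathbb R^n$. In the latter case $\omega_\psi$ is an analytic one-form on $\mathbb R^n$.

If $x\in X_\psi$, then $f(x,v_0)\in X_{S\psi}$ for every $v_0$, with covector $pA_0^{-1}$. It follows that
$$\Psi=\{\psi:X_\psi=\mathbb R^n\}$$
is an $S$-invariant vector space. By (A2) at $x^*$, we have $\psi^*\neq0$ and $S^\tau\psi^*\in\Psi$ for some $\tau$. Thus $\Psi$ contains an eigenvector of $S$, say $\psi_t=\zeta^{-t-1}\ell$ with $\zeta\in\mu_T$ and $\ell\ne0$. Since $\psi$ annihilates $\mathcal U$, we have $\ell_k=0$ whenever $\zeta\in W_k$.

Put $\omega=\omega_\psi$. Uniqueness gives $\omega(x)A_0^{-1}=\zeta^{-1}\omega(f(x,v_0))$. Together with $\omega(x)G_0=\zeta^{-1}\ell$, this says
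$$f^*\omega=\zeta\omega+\ell\,du$$
on $\mathbb R^n\times\mathbb R^m$. Consequently $E_\tau^*d\omega=\zeta^\tau d\omega$.

Given $x$, choose $\tau$ and $v$ with $\partial_vE_\tau(x,v)$ onto. Evaluating the last identity on control directions shows that $d\omega$ vanishes at $E_\tau(x,v)$. The same identity then gives $d\omega(x)=0$. Hence $\omega=dh$ for an analytic $h$, and $h$ satisfies (2.4). ∎

## Appendix B. Proof of Main Result

### B.1. The threshold

A blocked factor implies degeneracy by §2. Conversely, let $W$ be degenerate and of width at least $(T+n)/2$. The width is at most $T$, so $T\ge n$ and the width is at least $n$.

**Step 1: a stationary family of abnormal extremals.** Let $\nu\ge1$ be the generic dimension of the solution space of (2.3). Cramer's rule gives an analytic map $P:Y\to\mathbb R^{\nu\times n}$ whose rows form a basis of this space for all $y$ in an open dense set $Y_0$. By Lemma A.1(1) and continuity,
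$$\bigl(aP(y)G_t(y)\bigr)_{t\ge0}\in\mathcal U^\perp\qquad\text{for all }(y,a)\in M:=Y\times\mathbb R^\nu. \tag{B.1}$$

For $\xi=(x,p)\in\mathbb R^{2n}$, define
$$F(\xi,v_0)=\bigl(f(x,v_0),\,p\,\partial_xf(x,v_0)^{-1}\bigr),\qquad\phi_t(\xi,v)=pG_t(x,v).$$
Then
$$\phi_{t+1}(\xi,v)=\phi_t(F(\xi,v_0),Sv). \tag{B.2}$$
On $M$, put $\xi_0(x,u,a)=(x,aP(x,u))$, let $u_t$ be the $t$-th value of $u$, and set $\xi_{t+1}=F(\xi_t,u_t)$.

For $y\in Y_0\cap\Sigma^{-1}Y_0$, (A.1) and (B.1) show that
$$P(y)A_0(y)^{-1}=K(y)P(\Sigma y)$$
with $K(y)$ analytic and invertible. The map $\sigma(y,a)=(\Sigma y,aK(y))$ makes the family stationary.

By (V), the map $(x,u_0,\dots,u_{n-1})$ has rank $n+nm$. It does not depend on $a$, whereas $aP(y)$ has rank $\nu$ in $a$ for $y\in Y_0$. Since $r_0\le2n$,
$$r_n\ge n+nm+\nu>r_0+n(m-1).$$
Let $\Lambda$ be the set supplied by Lemma A.2(1). It contains $\xi_t(M)$ for every $t$.

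**Step 2: on $\Lambda$, the switching sequence is independent of the control.** Suppose not. Let $\rho$ be the least index such that $\phi_\rho(\xi,\cdot)$ is non-constant for some $\xi\in\Lambda$. Put
$$\chi(\xi,v_0)=\phi_\rho\bigl(\xi,(v_0,0,0,\dots)\bigr).$$
We have $\phi_\rho(\xi,v)=\chi(\xi,v_0)$ for all $\xi\in\Lambda$ and all $v$. This is immediate if $\rho=0$. Otherwise it follows from (B.2), the invariance of $\Lambda$, and the minimality of $\rho$. Hence, on $M$,
$$\phi_{t+\rho}(\xi_0,u)=\chi(\xi_t,u_t)\qquad\text{for all }t\ge0. \tag{B.3}$$

Some derivative $\gamma=\partial\chi^{(l)}/\partial v_0^{(k)}$ does not vanish identically on $\Lambda\times\mathbb R^m$. By Lemma A.2(1) and stationarity, none of the functions $\gamma(\xi_t,u_t)$ vanishes identically on $M$. Choose $(y,a)\in Y_0\times\mathbb R^\nu$ at which they are non-zero for all $t<T$.

At this point, let $\mathcal V$ be the space of tangent vectors $(\delta x,\delta u,\delta a)$ for which $\delta u$ is supported in the $k$-th input and $\delta\xi_0=0$. After setting $\delta x=0$, there remain $|W_k|+\nu$ variables and $n$ linear conditions. Thus
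$$\dim\mathcal V\ge|W_k|+\nu-n.$$

By (B.1), differentiating the sequence $(\phi^{(l)}_t(\xi_0,u))_{t\ge0}$ gives a linear map $\mathcal V\to\mathcal U_l^\perp$. We claim that it is injective. A vector of $\mathcal V$ with $\delta u=0$ satisfies $\delta a\,P(y)=0$, so it is zero. For any other vector, let $t<T$ be the first time with $\delta u_t\ne0$. Then $\delta\xi_t=0$, and (B.3) gives
$$\delta\phi^{(l)}_{t+\rho}=\gamma(\xi_t,u_t)\,\delta u_t^{(k)}\neq0.$$

This proves the claim. Since $\dim\mathcal U_l^\perp=T-|W_l|$, we obtain
$$|W_k|+|W_l|\le T+n-\nu<T+n,$$
contrary to the assumption on the width.

**Step 3: conclusion.** Take $y=(x^*,u)\in Y_0$ and $a\neq0$, and put $p^*=aP(y)\ne0$. By Step 2, the sequence $(p^*G_t(x^*,v))_t$ is the same for every $v$. By (B.1), it lies in $\mathcal U^\perp$. Lemma A.3 now shows that $W$ blocks a linear factor. ∎

### B.2. Sharpness

Let $q=\lfloor(n-1)/2\rfloor$, and let $\Pi$ be the cyclic permutation matrix of size $q$. Consider
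$$a_{t+1}=\Pi a_t+e_1u_t,\qquad b_{t+1}=\Pi b_t+e_1u_t^2,\qquad c_{t+1}=c_t+u_t^3,$$
with $a,b\in\mathbb R^q$ and $c\in\mathbb R$. If $n$ is even, append the equation $c'_{t+1}=c'_t+u_t^4$. For $q=0$, omit $a$ and $b$, and read $\mu_0$ as the empty set.

Assumption (A1) is clear. For any covector $p$, the number $pG_t$ is a polynomial of degree at most three in $u_t$, whose coefficients depend only on $p$ and on $t$ modulo $\max(q,1)$. These polynomials all vanish only if $p=0$. Using four distinct control values in each residue class proves (A2).

Let $T$ be a multiple of $2\max(q,1)$, and set
$$W=\mu_q\cup\{z:z^{T/2}=-1\}.$$
The union is disjoint, so $|W|=T/2+q=\lceil(T+n)/2\rceil-1$.

Write $u\in\mathcal U$ as $\bar u+w$, where $\bar u$ has spectrum in $\mu_q$ and $w_{t+T/2}=-w_t$. Let $\Delta$ denote increments over the horizon. The entries of $\Delta a$ and $\Delta b$ are the sums of $u_t$ and $u_t^2$ over the residue classes modulo $q$. Since $w$ sums to zero on each class, the values of $\bar u$ are $(q/T)\Delta a_j$. Expanding $0=\sum_{t<T}w_t^3=\sum_{t<T}(u_t-\bar u_t)^3$ gives
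$$\Delta c-\frac{3q}{T}\sum_j\Delta a_j\,\Delta b_j+\frac{2q^2}{T^2}\sum_j(\Delta a_j)^3=0. \tag{B.4}$$
The end point lies on a hypersurface, so $W$ is degenerate.

Finally, differentiate (2.4) at the origin. This shows that $dh(0)$ is a left eigenvector of $\partial_xf(0,0)$ with eigenvalue $\zeta$, and that $dh(0)\,\partial_uf(0,0)\neq0$. In the linearization only $a$ is driven by the control, so $\zeta\in\mu_q\subset W$. Thus $W$ blocks no linear factor. ∎

## Appendix C. Proofs for narrow passbands

### C.1. Proof of Theorem 4.1

The matrix $I-A^T$ is invertible. On a small Euclidean ball $M\subset\mathcal U$ centred at $0$, the implicit function theorem gives a unique small solution $\pi(u)$ of
$$E_T(\pi(u),u)=\pi(u).$$
It is analytic, and $\pi(0)=0$. Uniqueness gives $\pi(Su)=f(\pi(u),u_0)$. Hence $\xi_t=\pi\circ S^t$ defines a stationary family with $F=f$ and $\sigma=S$.

By (V), $r_n\ge nm$. If $r_0<n$, then Lemma A.2(2) applies at $\pi(0)=0$ and contradicts (A2). So $d\pi$ is onto at some arbitrarily small $u$. There
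$$\partial_uE_T|_{\mathcal U}=(I-\partial_xE_T)\,d\pi$$
is onto, and the pair $(\pi(u),u)$ is normal. ∎

### C.2. Proof of Theorem 4.2(1)

A *list of tones* is a list of input indices $k_1,\dots,k_r$, with frequencies $z=(z_i)$ and amplitudes $c=(c_i)$ in $\mathbb C^r$. Put $Z=\operatorname{diag}(z)$ and $Cc=\sum_ic_ie_{k_i}$. The associated control is $u_t=CZ^tc$.

Consider formal power series $\pi(c)$ and $L(c)$, with $\pi(0)=0$ and $L(0)=I$, satisfying
$$\pi(Zc)=f(\pi(c),Cc),\qquad L(Zc)A=\partial_xf(\pi(c),Cc)\,L(c). \tag{C.1}$$
The coefficients of $c^\beta$ are obtained recursively by inverting $z^\beta I-A$ and $X\mapsto z^\beta XA-AX$. They are therefore unique and rational in $z$. All of them are regular when every $|z_i|$ exceeds a constant depending only on $A$.

Define
$$b(c)=L(Zc)^{-1}\partial_uf(\pi(c),Cc)=\sum_\beta b_\beta c^\beta .$$
By (C.1), $A_t=L(Z^{t+1}c)AL(Z^tc)^{-1}$ along the formal trajectory, so
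$$G_t(\pi(c),u)=L(c)A^{-t-1}b(Z^tc). \tag{C.2}$$

**Step 1: a non-zero minor.** Take $\tau$ from (A2) at $x=0$. We claim that if the list contains $\tau$ tones for each input, then
$$\mathcal C(c)=\bigl[A^{-t-1}b(Z^tc)\bigr]_{t<\tau}$$
has a non-zero $n\times n$ minor, as a series in $c$ over $\mathbb C(z)$.

Set all further amplitudes to zero, and take the $z_i$ distinct and large. Then $v=(u_0,\dots,u_{\tau-1})$ is a linear coordinate in place of $c$. In this coordinate $Z^{-1}$ acts as
$$J_z:v\mapsto(u_{-1},u_0,\dots,u_{\tau-2}),$$
and $\pi(v)=f(\pi(J_zv),u_{-1})$. Up to sign, the coefficients expressing $u_{-1}$ in terms of $v$ are elementary symmetric functions of the $z_i^{-1}$. As $\min_i|z_i|\to\infty$, they tend to zero, and $J_z$ tends to a nilpotent map.

The homogeneous part $\pi_j$ of degree $j$ solves an equation with left side $\pi_j-A\,\pi_j\circ J_z$. This operator has an invertible limit. The right side is a polynomial without constant term in $u_{-1}$ and the $\pi_i\circ J_z$ with $i<j$. By induction, $\pi_j\to0$ for every $j$.

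The minors of $[G_t(\pi(v),v)]_{t<\tau}$ thus converge coefficientwise to those of $[G_t(0,v)]_{t<\tau}$, one of which is non-zero. The claim follows from (C.2).

**Step 2: multilinear coefficients.** For a word $\mathbf k=(k_1,\dots,k_d)$, use the list $k_1,\dots,k_{d-1}$, and let $H_{\mathbf k}(z_1,\dots,z_{d-1})$ be the coefficient of $c_1\cdots c_{d-1}$ in $b(c)e_{k_d}$. Let $V\subset\mathbb C^n$ be the span of the values of all the $H_{\mathbf k}$.

By uniqueness in (C.1), tones of zero amplitude have no effect, and tones with the same input and frequency merge by adding their amplitudes. Splitting the $i$-th tone into $\beta_i$ copies shows that $\beta!\,b_\beta e_k$ is a value of some $H_{\mathbf k}$ when the $|z_i|$ are large. Step 1 therefore implies that
$$\text{no left eigenvector of }A\text{ annihilates }V. \tag{C.3}$$
Choose words $\mathbf k^1,\dots,\mathbf k^e$ such that $H_{\mathbf k^1},\dots,H_{\mathbf k^e}$, evaluated at independent generic arguments, form a basis of $V$. Let $\bar d$ be their maximal length.

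**Step 3: choice of frequencies.** Fix a list consisting of the $m\tau$ tones of Step 1 and, for each $\zeta\in\Gamma$ and $j\le e$, a separate block of tones given by $\mathbf k^j$ without its last letter. Let $\kappa$ be the order in $c$ of a non-zero $n\times n$ minor of $\mathcal C$, and put $s=\kappa+\bar d$.

There is a non-zero polynomial $Q(z)$, depending only on $f$ and these choices, such that $Q(z)\ne0$ implies:

- (a) the recursion (C.1) is uniquely solvable up to degree $s$;
- (b) the part of degree $\kappa$ of the chosen minor is non-zero;
- (c) for each $\zeta\in\Gamma$, the vectors $H_{\mathbf k^j}$ evaluated on its blocks form a basis of $V$;
- (d) the numbers $\zeta^{-1}z^\beta$, for $\zeta\in\Gamma$ and $|\beta|\le s$, are pairwise distinct.

Put $D=\max(n,\bar d,\deg Q)$. Suppose that $W$ is degenerate and of width greater than $D$, but that no $R(\zeta,\mathbf k^j)$ with $\zeta\in\Gamma\cap\mu_T$ is $D$-thin.

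Let the block $(\zeta,j)$, for $\zeta\in\mu_T$, range over $R(\zeta,\mathbf k^j)$ with its last coordinate deleted. Let every other tone range over the passband of its input. No non-zero polynomial of degree at most $D$ in each variable vanishes on any one of these sets, so none vanishes on their product. Fix $z$ in the product with $Q(z)\ne0$. Then fix $c$, with all $c_i\neq0$, at which the polynomial in (b) is non-zero.

**Step 4: the contradiction.** By Lemma A.1(2), at every $y\in Y$ some $p\neq0$ has a switching sequence that agrees with an element of $\mathcal U^\perp$ for $t<T+\tau$. This says that the $n\times n$ minors of an analytic matrix vanish identically. It therefore remains true for complex $y$ near zero, with $p$ and $\mathcal U^\perp$ complexified.

Truncate $\pi$, $L$ and $b$ at degree $s$. Apply this fact to the initial state $\pi(\varepsilon c)$ and the control $\varepsilon CZ^tc\in\mathcal U\otimes\mathbb C$, as $\varepsilon\to0$. Normalize $\eta=pL(\varepsilon c)$ to have length one. By (C.2), the switching sequence is
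$$\phi_t=\eta A^{-t-1}b(\varepsilon Z^tc)+O(\varepsilon^{s+1}),\qquad t<T+\tau.$$

Since $\phi_{t+T}=\phi_t$ for $t<\tau$, and $Z^T=I$, we have
$$\eta(A^{-T}-I)\,\mathcal C(\varepsilon c)=O(\varepsilon^{s+1}).$$
Cramer's rule and (b) give $\eta(A^{-T}-I)=O(\varepsilon^{\bar d+1})$. The polynomial $X^T-1$ has simple roots, so the left kernel of $A^{-T}-I$ is a direct sum of eigenspaces of $A$. Hence
$$\eta=\sum_{\zeta\in\Gamma\cap\mu_T}\eta_\zeta+O(\varepsilon^{\bar d+1}),\qquad\eta_\zeta A=\zeta\eta_\zeta,$$
with bounded $\eta_\zeta$.

Consider a block $(\zeta,j)$ with $\zeta\in\mu_T$. Let $\beta$ be its indicator vector and $k$ the last letter of $\mathbf k^j$. By the choice of $z$, we have $\zeta z^{-\beta}\in W_k$. So $\phi$ annihilates the sequence $(\zeta z^{-\beta})^te_k$. By (d) and the orthogonality of characters, only one term survives in this pairing:
$$T\zeta^{-1}\varepsilon^{|\beta|}c^\beta\,\eta_\zeta b_\beta e_k=O(\varepsilon^{\bar d+1}).$$
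Here $|\beta|<\bar d$, and $b_\beta e_k$ is $H_{\mathbf k^j}$ evaluated on the block.

By (c), every limit point of $\eta_\zeta$ annihilates $V$, and so is zero by (C.3). Thus $\eta\to0$, which contradicts $|\eta|=1$. ∎

### C.3. Proof of Theorem 4.2(2)

**The system.** Choose disjoint sets $\mathcal L_1,\dots,\mathcal L_{d-1}\subset(1,\infty)$, each with $2D+d!$ elements. For $\lambda\in\prod_j\mathcal L_j$, let $J_\lambda(u)$ be the lower bidiagonal matrix with diagonal $(1,\lambda_1,\dots,\lambda_{d-1},\zeta)$ and subdiagonal $(u^{(k_1)},\dots,u^{(k_d)})$. Let $J(u)$ be the tuple of all these matrices.

On the real algebraic group of tuples of complex lower unitriangular matrices, consider
$$X_{t+1}=J(u_t)X_tJ(0)^{-1}=U(u_t)\,\alpha(X_t),$$
where $U(u)=J(u)J(0)^{-1}$ and $\alpha$ is conjugation by $J(0)$.

The Zariski closures of the sets reachable from $I$ in $\tau$ steps are irreducible and increase with $\tau$. They stabilize at a variety $\mathcal Z$. The inclusion $U(u)\alpha(\mathcal Z)\subset\mathcal Z$ is an equality, by dimension. Taking $u=0$ gives $\alpha(\mathcal Z)=\mathcal Z$, and then $\alpha^j(U(u))\mathcal Z=\mathcal Z$ for all $j\ge0$.

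Every reachable point is a product of elements $\alpha^j(U(u))$. Hence $\mathcal Z\mathcal Z\subset\mathcal Z$, and $X\mathcal Z=\mathcal Z$ for $X\in\mathcal Z$, again by dimension. So $\mathcal Z$ is a unipotent algebraic group, and the logarithm identifies it polynomially with some $\mathbb R^n$.

Restrict the system to $\mathcal Z$. It satisfies (A1) and (A3). For large $\tau$ the polynomial map $E_\tau(I,\cdot)$ has Zariski dense image in $\mathcal Z$, hence generic rank $n$. Since
$$E_\tau(X,v)=E_\tau(I,v)\,\alpha^\tau(X),$$
(A2) holds, and normality does not depend on the initial state. The eigenvalues of $A$ are among the ratios of a later to an earlier diagonal entry of some $J_\lambda(0)$, and their conjugates. Only $\zeta$ and $\bar\zeta$ can have modulus one.

**A polynomial constraint on the end point.** Let $\zeta\in\mu_T$, start at $X_0=I$, and expand an arbitrary control as $u_t^{(k)}=\sum_{z\in\mu_T}c_{k,z}z^t$.

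Consider the solution of $g_{t+1}=J_\lambda(u_t)g_t$, with components $g^0,\dots,g^d$, such that $g^0\equiv1$, the components $g^1,\dots,g^{d-1}$ are $T$-periodic, and $g_0^d=0$. It exists and is unique because $\lambda_j^T\ne1$. By triangular elimination, $g_T^d$ is a polynomial in the entries of $J_\lambda(u_{T-1})\cdots J_\lambda(u_0)$, and hence a polynomial in $X_T$. Solving successively in the frequency domain, with $w_j=z_1\cdots z_j$, gives
$$g_T^d=\frac T\zeta\sum_{z_1\cdots z_d=\zeta}\frac{c_{k_1,z_1}\cdots c_{k_d,z_d}}{(w_1-\lambda_1)\cdots(w_{d-1}-\lambda_{d-1})}.$$

Take linear combinations over $\lambda$ and use partial fractions. For every polynomial $K(w_1,\dots,w_{d-1})$ of degree less than $2D+d!$ in each variable, we obtain a complex polynomial $\Phi_K$ on $\mathcal Z$ such that
$$\Phi_K(X_T)=\sum_{z_1\cdots z_d=\zeta}\frac{K(w)\,c_{k_1,z_1}\cdots c_{k_d,z_d}}{\prod_{j<d}\prod_{\lambda'\in\mathcal L_j}(w_j-\lambda')}. \tag{C.4}$$

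Let $Q$ witness that $R(\zeta,\mathbf k)$ is $D$-thin. Since $T>D$, there is $z^*\in\mu_T^d$ with product $\zeta$ at which $Q\ne0$. The function $(w_1\cdots w_{d-1})^DQ$ is a polynomial in $w$ of degree at most $2D$ in each variable. Obtain $K$ by multiplying it by a polynomial of degree less than $d!$ that is non-zero at $z^*$ and vanishes at all other rearrangements of $z^*$.

The monomial $\prod_ic_{k_i,z_i^*}$ then has a non-zero coefficient in (C.4). Real controls are Zariski dense in the space of amplitudes, so $\Phi_K\not\equiv0$. On the other hand, every term of (C.4) vanishes for $u\in\mathcal U$. Hence $E_T(I,\mathcal U)$ has empty interior, and $W$ is degenerate. ∎

## Appendix D. Proofs of Corollaries

*Proof of Corollary 3.5.* Differentiating (2.4) at the origin gives $dh(0)\,\partial_xf(0,0)=\zeta\,dh(0)$ and $dh(0)\,\partial_uf(0,0)=\ell\neq0$. So $\zeta$ is an eigenvalue of $\partial_xf(0,0)$, and no linear factor is blocked. Apply Theorem 3.1. ∎

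*Proof of Corollary 3.6.* For a linear system the matrices $G_t$ do not depend on the control. Combine Lemma A.1(2) with Lemma A.3. ∎

*Proof of Corollary 4.4.* We adapt Tao's proof of the Cauchy–Davenport inequality [Tao05]. It rests on Chebotarëv's theorem, proved there: for prime $T$, every square submatrix of $(z^t)_{z\in\mu_T,\,0\le t<T}$ is invertible. Thus a complex sequence with spectrum in $W_1$ can be prescribed on any $|W_1|$ residues.

Take $D$ from Theorem 4.2(1). Choose $N\ge3D+2$ larger than the orders of all elements of $\Gamma$. Since $T\ge N$ is prime, $\Gamma\cap\mu_T\subset\{1\}$. For $d=1$ the set $R(1,\mathbf k)$ is non-empty, and for $d=2$ it consists of more than $D$ pairs $(z,\bar z)$. Neither set is $D$-thin.

Let $d\ge3$. Suppose that $Q=\sum_\beta Q_\beta z^\beta$, with $\beta\in\{0,\dots,D\}^{d-1}\times\{0\}$, vanishes on $R(1,\mathbf k)$, and that $Q_{\beta^*}\neq0$. For any sequences $g_i(t)=\sum_{z\in W_1}\hat g_i(z)z^t$,
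$$\sum_{t\bmod T}\sum_\beta Q_\beta\prod_{i=1}^dg_i(t+\beta_i)=T\sum_{z\in R(1,\mathbf k)}Q(z)\prod_{i=1}^d\hat g_i(z_i)=0. \tag{D.1}$$

Partition $\{D+1,\dots,T-D-1\}$ into intervals $I_1,I_2,I_3$, each with at most $T/3$ elements, and put $I_i=\emptyset$ for $i>3$. Prescribe $g_i$ to equal the indicator of the residue $\beta_i^*$ on
$$[-D,D]\cup(I_i+[0,D]).$$
This set has at most $T/3+3D+1\le|W_1|$ elements.

For $t\in I_i$, the factor $g_i(t+\beta_i)$ vanishes. For $t\in[-D,D]$, the factor $g_d(t)$ forces $t=0$, and the other factors then force $\beta=\beta^*$. The left side of (D.1) is therefore $Q_{\beta^*}\ne0$, a contradiction. Theorem 4.2(1) gives the first assertion.

For the second, take
$$W=\{1\}\cup\{e^{2\pi ij/T}:T/3<j<2T/3\}.$$
No three elements of $W\setminus\{1\}$, with repetitions allowed, have product $1$. So the mean-zero part $w$ of an admissible control satisfies $\sum_{t<T}w_t^3=0$. This gives (B.4) with $q=1$, and $W$ is degenerate for (3.1). ∎

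*Proof of Corollary 4.5.* Let $\Omega=\{e^{i\vartheta}:\vartheta_1<|\vartheta|<\vartheta_2\}$.

If $\vartheta_2\le2\vartheta_1$, no three elements of $\Omega$ have product $1$. Indeed, three angles of the same sign have a sum of modulus in $(0,2\pi)$, and three angles of mixed signs have a sum of modulus in $(0,4\pi/3)$. The last paragraph of the preceding proof applies.

If $\vartheta_2>2\vartheta_1$, choose $\vartheta\in(\vartheta_1,\vartheta_2/2)$. Then $(e^{i\vartheta},e^{i\vartheta},e^{-2i\vartheta})\in\Omega^3$ has product $1$. Starting from this triple or from a conjugate pair, and appending conjugate pairs, we solve $z_1\cdots z_d=1$ in $\Omega^d$ for every $d\ge2$.

Since $\Omega$ is open, the first $d-1$ coordinates of such a solution can vary independently over small arcs. For large $T$ each arc contains more than $D$ points of $\mu_T$, simultaneously for all $d\le D$. Hence the width exceeds $D$, and no $R(1,\mathbf k)$ with $2\le d\le D$ is $D$-thin. The case $d=1$ is covered by $1\in W_1$. Theorem 4.2(1) completes the proof. ∎
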